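# The likelihood ratio test for Gaussian mixtures in high dimension: limit distribution, efficiency and loss of power

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the likelihood ratio test (LRT) for the Gaussian contamination model when the dimension $d$ tends to infinity with the sample size $n$, and $d=o(n)$. When the unknown mean lies in a ball of radius $T$, we prove that the LRT statistic is asymptotically normal and we compute its power at the minimax separation rate. The limits are explicit and have a phase transition at $T=1$. The efficiency of the LRT relative to the optimal test is always at least $(e(e-2))^{-1/2}\approx0.716$. It tends to one as $T\to\infty$, although in dimension one the local power then vanishes. When the mean is unrestricted and $d\ge\log n$, we prove that twice the statistic is equivalent to $d\log\log(n/d)$. If moreover $d$ is at most a small power of $n$, the power equals the level until the squared signal is of order $\sqrt d\,\log\log n$ times the minimax one.

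**Keywords:** Likelihood ratio test, mixture models, high dimension, power, efficiency, spherical spin glass.

**Short title:** The LRT for mixtures in high dimension

## 1 Introduction

The likelihood ratio test (LRT) is the usual tool for deciding whether a sample contains a second population. Two questions have guided its theory: what is the distribution of the statistic, and how does its power compare with that of a moment test? We address both for i.i.d. observations $X_1,\dots,X_n$ in $\mathbb R^d$ and the problem

$$(H_0):\ N(0,I_d)\quad\text{against}\quad(H_1):\ (1-\pi)N(0,I_d)+\pi N(t,I_d),\quad 0\le\pi\le1,\ \|t\|\le T,\tag{1}$$

where $0<T\le\infty$. The LRT statistic is

$$\lambda_n^T=\sup_{\pi,\ \|t\|\le T}\ell_n(\pi,t),\qquad \ell_n(\pi,t)=\sum_{i=1}^n\log\big(1+\pi h_t(X_i)\big),\qquad h_t=e^{\langle t,\cdot\rangle-\|t\|^2/2}-1 .$$

For fixed $d$ and finite $T$, Azaïs, Gassiat and Mercadier (2004), building on Gassiat (2002), show that $2\lambda_n^T$ converges to the squared supremum of a Gaussian field with covariance

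$$\frac{e^{\langle t,t'\rangle}-1}{\sqrt{e^{\|t\|^2}-1}\,\sqrt{e^{\|t'\|^2}-1}}.\tag{2}$$

For $d=1$ they also prove that the local power tends to the level as $T\to\infty$, and equals it for $T=\infty$. In that last case $2\lambda_n^\infty$ grows like $\log\log n$ (Hartigan, 1985; Bickel and Chernoff, 1993; Liu and Shao, 2004), and the LRT loses a factor $\log\log n$ in squared signal (Hall and Stewart, 2005). Later work, such as Azaïs et al. (2009), Kasahara and Shimotsu (2019) and Zhang and Volgushev (2025), also keeps the dimension fixed.

When $d$ grows, Laurent et al. (2018) proved that the minimax separation rate for bounded means is $\pi\|t\|\asymp d^{1/4}/\sqrt n$, and that the sample mean attains it. The LRT has been analysed in growing dimension for concave likelihoods (Portnoy, 1988; Sur et al., 2019). To our knowledge, neither its distribution nor its power was known for (1).

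We prove that:

- For finite $T$, as soon as $d\to\infty$ and $d/n\to0$, the statistic is asymptotically normal. Its leading term, its variance and its power at the minimax rate are explicit. See Theorems 1 and 2 in Section 2.
- The efficiency of the LRT is smallest at $T=1$ and tends to one as $T\to\infty$. Enlarging the parameter set thus has the opposite effect to the one it has in dimension one. See Section 3.
- For $T=\infty$ and $\log n\le d=o(n)$, $2\lambda_n^\infty$ is equivalent to $d\log\log(n/d)$. For $d$ up to a small power of $n$, the loss in squared signal is of exact order $\sqrt d\,\log\log n$. See Theorems 3 and 4 in Section 4.

The starting point is that, on each sphere, (2) is the covariance of a spherical spin glass. We use the formula for its maximum due to Chen and Sen (2017) and to Jagannath and Tobasco (2017). Chen and Sen also prove a central limit theorem for Gaussian models with even interactions, following the method of Chen, Dey and Panchenko (2017). That theorem does not apply here: the likelihood is neither Gaussian nor even, and we can approximate it by a Gaussian field only up to $o(d)$, while its fluctuations have order $\sqrt d$.

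We therefore use the Gaussian field only to locate the maximum likelihood estimate, and apply Stein's method to the data themselves. The unbounded case rests on a different fact, the convexity of $\lambda_n^\infty$ as a function of the data. The proofs are in Section 5.

### Practical application

- In dimension one, leaving the mean unrestricted costs little at realistic sample sizes. In high dimension the cost is polynomial in $d$, and any fixed bound reduces it to a factor of at most $1.4$ in sample size. The bound need not be satisfied by the true mean.
- The null hypothesis is simple, so thresholds can be simulated. This remains necessary, because we identify the centering constant only up to $o(d)$.
- Our results concern the global maximum of the likelihood, which an iterative algorithm may miss. They give no speed of convergence.

## 2 Asymptotic distribution and power of the LRT when the mean is bounded

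Let $\mathbb P_0$ be the distribution of the sample under $(H_0)$ and $\mathbb P_{\pi,t}$ its distribution under the mixture. Let $X$ be the $n\times d$ matrix with rows $X_i$. The moment test rejects for large values of

$$W_n=\frac{\|g\|^2-d}{\sqrt{2d}},\qquad g=\frac1{\sqrt n}\sum_{i=1}^nX_i .$$

Throughout the paper we assume:

**(HD)** $d=d_n\to\infty$ and $d/n\to0$.

### 2.1 Distribution under the null hypothesis

Let $T$ be finite and $u=T^2$. If $u\le1$, set $x=u$ and $w=z=0$. If $u>1$, let $(x,w,z)$ be the positive solution of

$$x+w=u,\qquad x=\frac{(1+z)w}{e^w-1},\qquad \frac1w-\frac1{e^w-1}=\frac{(1+z)\log(1+z)}{z^2}-\frac1z .\tag{3}$$

By Lemma 1 below it exists, is unique, and has $x<1$. Reading $\log(1+z)/z$ as $1$ at $z=0$, define positive constants by

$$\kappa=\frac{e^x}{x(e^u-1)}\Big(x+w\frac{(1+z)\log(1+z)}z\Big)^2,\quad \tau^2=\kappa\,\frac{(2-x)e^x-2}{e^u-1},\quad \rho^2=\frac{xe^{-x}}{(2-x)e^x-2}.\tag{4}$$

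For $T\le1$ this gives $\kappa=u/(1-e^{-u})$.

**Theorem 1** *Assume (HD) and $T<\infty$. Let $\mu_n$ be a median of $2\lambda_n^T$ under $\mathbb P_0$. Then $\mu_n/d\to\kappa$ and, under $\mathbb P_0$,*

$$\Big(\frac{2\lambda_n^T-\mu_n}{\tau\sqrt{2d}},\ W_n\Big)\quad\text{converges in distribution to}\quad N\Big(0,\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix}\Big).$$

The transition at $T=1$ is visible on the maximum likelihood estimate $(\hat\pi,\hat t\,)$. For $0\le s\le1$, let $X^s=sX+\sqrt{1-s^2}\,\tilde X$, where $\tilde X$ is an independent standard Gaussian matrix. Define $m>0$, $x_s\in[0,x]$ and $q(s)$ by

$$m^2=\frac{xe^{-x}}u,\qquad x_se^{-x_s}=s^2xe^{-x},\qquad q(s)=m^2se^{x_s}.\tag{5}$$

Note that $x_s=us\,q(s)$.

**Proposition 1** *Assume (HD) and $T<\infty$. In $\mathbb P_0$-probability, $2\lambda_n^T/d\to\kappa$, $\|\hat t\|\to T$, $n\hat\pi^2/d\to\kappa/(e^u-1)$, and*

$$\cos(\hat t,g)\to m,\qquad \cos\big(\hat t(X),\hat t(X^s)\big)\to q(s)\quad\text{for every }s\in[0,1).$$

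**Remark:** As $s\uparrow1$, $q(s)$ tends to $x/u$, which equals one exactly when $T\le1$. For $T>1$, an arbitrarily small fixed perturbation of the sample turns the estimate through an angle bounded away from zero.

### 2.2 Power

We consider alternatives satisfying:

**(A)** $\pi_n\in[0,1]$, $t_n\in\mathbb R^d$ and $\sup_n\|t_n\|<\infty$.

The squared signal is $\nu_n=n\pi_n^2\|t_n\|^2$. Let $c^T_{n,\alpha}$ be the $1-\alpha$ quantile of $\lambda_n^T$ under $\mathbb P_0$, where $0<\alpha<1$. Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$.

**Theorem 2** *Assume (HD), (A), $T<\infty$ and $\nu_n/\sqrt{2d}\to\delta\in[0,\infty]$. Then*

$$\lim_{n\to\infty}\mathbb P_{\pi_n,t_n}\big(\lambda_n^T>c_{n,\alpha}^T\big)=\Phi\big(\Phi^{-1}(\alpha)+\rho\delta\big).$$

*The moment test has limiting power $\Phi(\Phi^{-1}(\alpha)+\delta)$. No test of level $\alpha$ has a larger limiting power, averaged over the direction of $t_n$.*

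Since $\nu_n$ is proportional to $n$, the number $\rho=\rho(T)$ is the Pitman efficiency of the LRT relative to the optimal test.

## 3 The LRT when the set of means is large

For $d=1$, the power of the LRT tends to $\alpha$ when first $n$ and then $T$ tend to infinity (Azaïs et al., 2004, Section 3). Under (HD) the same double limit is the best possible power.

**Corollary 1** *For every finite $T$ we have $(e(e-2))^{-1/2}\le\rho(T)<1$, with equality on the left only at $T=1$. Moreover $\rho(T)\to1$ as $T\to0$ and as $T\to\infty$. Hence, under the assumptions of Theorem 2,*

$$\lim_{T\to\infty}\lim_{n\to\infty}\mathbb P_{\pi_n,t_n}\big(\lambda_n^T>c_{n,\alpha}^T\big)=\Phi\big(\Phi^{-1}(\alpha)+\delta\big).$$

*Proof.* By (4),

$$\rho^{-2}=\frac{\int_0^xe^{2v}(1-v)e^{-v}dv}{\int_0^x(1-v)e^{-v}dv}.$$

This is a weighted mean of $e^{2v}$ over $[0,x]$, so it increases strictly from $1$ to $e(e-2)$ as $x$ goes from $0$ to $1$. By Lemma 1, $x=1$ only at $T=1$, and $x\to0$ at both ends. ∎

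Numerically, $\rho(1)\approx0.72$, $\rho(2)\approx0.79$ and $\rho(3)\approx0.99$. Theorem 1 explains the phenomenon. For large $T$ the variance $\tau^2$ is very small, and almost all of it comes from $W_n$.

## 4 The LRT when the mean is unbounded

Corollary 1 might suggest removing the bound altogether. The results of this section show that this fails. Write $L=\log(n/d)$.

**Theorem 3** *There is an absolute constant $C$ such that, if (HD) holds and $d\ge\log n$,*

$$\mathbb P_0\Big(\big|2\lambda_n^\infty-d(\log L+\log\log L)\big|\le Cd\Big)\to1 .$$

**Theorem 4** *There is an absolute constant $\gamma>0$ with the following property. Assume (A) and $\log n\le d\le n^\gamma$. If $\nu_n=o(d\log\log n)$, then*

$$\sup_k\big|\mathbb P_{\pi_n,t_n}(\lambda_n^\infty>k)-\mathbb P_0(\lambda_n^\infty>k)\big|\to0,$$

*so that the limiting power equals the level. If $\nu_n/(d\log\log n)\to\infty$, the power tends to one.*

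**Remarks:**

- When $\sqrt d\ll\nu_n\ll d\log\log n$, every bounded LRT has power tending to one, while the unbounded LRT has power tending to $\alpha$.
- We have not optimized $\gamma$. The power of the unbounded LRT for $n^\gamma<d=o(n)$ is not determined here.

## 5 Proofs

Unless stated otherwise we work under $\mathbb P_0$. Let $S$ be the unit sphere of $\mathbb R^d$ and $\varepsilon=\sqrt{d/n}=e^{-L/2}$. The letters $C,c$ denote positive constants not depending on $n$. In Sections 5.1 to 5.5 they may depend on $T$.

We use Dudley's entropy bound in the following form. Let a centered process, indexed by a set of bounded diameter in dimension $O(d)$, have subgaussian increments with constant $k\|\theta-\tilde\theta\|/\sqrt d$. Then its expected total oscillation is at most $Ck$, and its expected oscillation over distances at most $\eta\le1/2$ is at most $Ck\eta\sqrt{\log(1/\eta)}$. With Gaussian concentration, this lets us replace bounded real parameters by finite grids in the expected maxima below. We call this argument *equicontinuity*.

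### 5.1 The limiting Gaussian field

Let $\xi(q)=\xi_u(q)=(e^{uq}-1)/u$, and $\xi_0(q)=q$. Let $H_u$ be the centered Gaussian field on $S$ with covariance $\xi_u(\langle\sigma,\sigma'\rangle)/d$. It is the sum of its linear part $H_0$ and an independent field.

Theorem 1 of Chen and Sen (2017) gives, for $a>-1$,

$$\lim_{d\to\infty}\mathbb E\max_S(H_u+aH_0)=\min_\varphi\ \frac12\Big[(1+a)^2\varphi(0)+\int_0^1\Big(\xi''\varphi+\frac1\varphi\Big)\Big].\tag{6}$$

The minimum is over continuous, positive, concave, nonincreasing functions on $[0,1]$, and the minimizer is unique. Their linear term is deterministic. Rotation invariance reduces our case to theirs, since the norm of the linear form $H_0$ tends to $1$ in $L^1$.

Let $\mathcal E(u)$ be the value of (6) at $a=0$. By their Theorem 2, a function $\varphi(q)=m-\zeta(q-q_0)_+$ is the minimizer at $a=0$ provided that

$$\mathcal G(q)=\xi'(q)-\int_0^q\varphi^{-2}$$

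satisfies $\mathcal G(1)=0$ and $\int_q^1\mathcal G\ge0$ for all $q$, with equality at $q_0$.

**Lemma 1**

1. *For $u>1$, (3) has a unique positive solution. It has $x<1$, and $x\to0$ as $u\to\infty$.*
2. *$\mathcal E(u)^2=\kappa\,\xi(1)$, and $\kappa=\kappa(u)$ is strictly increasing on $[0,\infty)$, with $\kappa(0)=1$.*
3. *The limit (6) is at most $\mathcal E(u)+m(a+a^2/2)$.*

*Proof.* The last equation in (3) says that $\int_0^1f=0$, where

$$f(v)=\frac{e^{wv}-1}{e^w-1}-\frac v{1+z-zv}.$$

The integral of the first term lies in $(0,1/2)$ and tends to $1/2$ as $w\to0$. The integral of the second decreases strictly from $1/2$ to $0$ as $z$ increases. So $z$ is a continuous function of $w$, vanishing at $0+$, and $w+(1+z)w/(e^w-1)$ takes every value in $(1,\infty)$. This gives existence.

The function $f$ vanishes at $0$, at $1$ and at an interior point. Its derivative has the sign of

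$$\log\frac{w}{(e^w-1)(1+z)}+wv+2\log(1+z-zv).$$

This expression is strictly concave in $v$ and has two zeros in $(0,1)$, so its signs are $-,+,-$. At $v=0$ it equals $\log x$, whence $x<1$. Also $f$ is first negative and then positive, so $\int_v^1f\ge0$ for all $v$. As $u\to\infty$ we have $w\to\infty$ and $z=O(w^2)$, so $x\to0$.

For any $u>0$, set $q_0=x/u$ and $\varphi(q)=m-\zeta(q-q_0)_+$. Here $\zeta=0$ if $u\le1$, and otherwise $\zeta$ is defined by $\varphi(1)=m/(1+z)$. The definitions give

$$\xi'(q_0)=\frac{q_0}{m^2},\qquad \xi'(1)-\xi'(q_0)=\frac{1-q_0}{m\varphi(1)}.\tag{7}$$

On $[0,q_0]$ we have $\mathcal G(q)=e^{uq}-q/m^2$. This vanishes at $q_0$, and it is nonnegative because $qe^{-uq}$ increases on $[0,1/u]$. For $u>1$,

$$\mathcal G\big(q_0+(1-q_0)v\big)=(e^u-e^x)f(v).$$

Hence $\varphi$ is the minimizer. It determines $q_0$ and $z$, which proves uniqueness in (3). Using $\varphi$ as a trial function in (6) proves assertion 3.

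Optimality of $\varphi$ among its multiples gives $\mathcal E(u)=\int_0^11/\varphi$. Computing this integral gives $\mathcal E(u)^2=\kappa\xi(1)$. Integration by parts in (6) also gives

$$2\mathcal E(u)=\xi'(1)\varphi(1)+\zeta\big(\xi(1)-\xi(q_0)\big)+\int_0^1\frac1\varphi.\tag{8}$$

Let $u'<u$ and $k^2=\xi_u(1)/\xi_{u'}(1)$, and use $k\varphi$ as a trial function for $u'$. The ratio $\xi_u'(1)/\xi_u(1)$ increases strictly with $u$. For fixed $q\in[0,1]$, the ratio $\xi_u(q)/\xi_u(1)$ does not increase. Comparison with (8) gives $k\mathcal E(u')<\mathcal E(u)$, that is, $\kappa(u')<\kappa(u)$. ∎

The next lemma is a bound of Guerra–Talagrand type; compare Chen et al. (2015) and Chen and Sen (2017). We need it only for weakly correlated fields, where a short direct proof is available.

**Lemma 2** *Let $s\ge0$ satisfy $se^{us}\le1$. Let $H,H'$ be jointly Gaussian copies of $H_u$ with $\mathbb EH(\sigma)H'(\sigma')=\xi(s\langle\sigma,\sigma'\rangle)/d$. For all $q\in[-1,1]$ and $d\ge2$,*

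$$\mathbb E\max_{\langle\sigma,\sigma'\rangle=q}\big(H(\sigma)+H'(\sigma')\big)\le2\mathcal E(u)-c\,\big(q-m^2se^{usq}\big)^2 .$$

*Proof.* Suppose first that $u>1$. Put

$$A_0=\xi'(q_0),\qquad A_1=\xi'(1)-A_0,\qquad A_2=se^{usq}\le A_0,\qquad \vartheta(v)=v\xi'(v)-\xi(v).$$

Take the following objects, independent of each other and of $(H,H')$:

- a centered Gaussian pair $(G_0,G_0')$ of vectors with covariances $A_0I_d/d$ and cross-covariance $A_2I_d/d$;
- for $j\ge1$, vectors $G_j,G'_j\sim N(0,A_1I_d/d)$ and variables $Z_j\sim N\big(0,2(\vartheta(1)-\vartheta(q_0))/d\big)$;
- a Poisson process $(\omega_j)_{j\ge1}$ on $\mathbb R$ with intensity $\exp(-\zeta d\,\omega)$.

On triples $(\sigma,\sigma',j)$ with $\langle\sigma,\sigma'\rangle=q$, define

$$U=H(\sigma)+H'(\sigma')+Z_j,\qquad V=\langle G_0+G_j,\sigma\rangle+\langle G_0'+G_j',\sigma'\rangle.$$

Let $(\tilde\sigma,\tilde\sigma',k)$ be another triple. Set $\bar q=1$ if $j=k$ and $\bar q=q_0$ otherwise. The variance of the increment of $V$ minus that of $U$ equals $2/d$ times

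$$\mathcal B(\langle\sigma,\tilde\sigma\rangle,\bar q)+\mathcal B(\langle\sigma',\tilde\sigma'\rangle,\bar q)+\mathcal B(s\langle\sigma,\tilde\sigma'\rangle,sq)+\mathcal B(s\langle\sigma',\tilde\sigma\rangle,sq),$$

where $\mathcal B(v,v_0)=\xi(v)-\xi(v_0)-\xi'(v_0)(v-v_0)$. This is nonnegative, because $\xi$ is convex on $\mathbb R$. The Sudakov–Fernique inequality, applied given $(\omega_j)$, yields

$$\mathbb E\max(U+\omega_j)\le\mathbb E\max(V+\omega_j).$$

Write $\sigma^\pm=(\sigma\pm\sigma')/\sqrt2$, so that $\|\sigma^\pm\|^2=1\pm q$, and define $G_j^\pm$ in the same way. For small $|a|$, let $k_\pm=1/\varphi(1)\pm a$. Then

$$V\le\sum_\pm\Big[\frac{\|G_0^\pm+G_j^\pm\|^2}{2k_\pm}+\frac{k_\pm(1\pm q)}2\Big].$$

For i.i.d. marks $Y_j$, the marking theorem gives

$$\mathbb E\max_j(\omega_j+Y_j)=\mathbb E\max_j\omega_j+(\zeta d)^{-1}\log\mathbb Ee^{\zeta dY_1}.$$

We apply this to both sides, conditionally on $(G_0,G_0')$ on the right. By (7), $k_\pm-\zeta A_1=1/m\pm a$. Gaussian integration then bounds the expectation in the lemma by

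$$\Psi(a)=\sum_\pm\Big[\frac{k_\pm(1\pm q)}2+\frac{A_0\pm A_2}{2(1/m\pm a)}+\frac1{2\zeta}\log\frac{k_\pm}{1/m\pm a}\Big]-\zeta\big(\vartheta(1)-\vartheta(q_0)\big).$$

From (7) we also get

$$mA_0+\frac1\zeta\log\frac m{\varphi(1)}=\int_0^1\frac1\varphi,\qquad\frac1{\varphi(1)}-\zeta\big(\xi'(1)-q_0A_0\big)=\xi'(1)\varphi(1).$$

So $\Psi(0)=2\mathcal E(u)$ by (8). Moreover $\Psi'(0)=q-m^2A_2$, and $\Psi''$ is bounded near $0$ uniformly in $q$. It remains to take for $a$ a small negative multiple of $\Psi'(0)$.

For $u\le1$ the same proof applies, without the index $j$ and without the terms containing $\zeta$. ∎

### 5.2 Gaussian approximation of the likelihood

We first record a comparison of Chevet–Gordon type (Gordon, 1985). Let $a>0$, and let $J\ge0$ be a function on $\mathbb R^n$, possibly infinite, with $J(0)=0$. Let $Z\in\mathbb R$, $G\in\mathbb R^d$ and $Y\in\mathbb R^n$ be standard Gaussian, independent of each other and of $X$. Then, in the stochastic order,

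$$\sup_{\sigma\in S,\,\|v\|\le a}\big(\langle v,X\sigma\rangle-J(v)\big)+aZ\ \preceq\ \sup_{\|v\|\le a}\big(\langle v,Y\rangle-J(v)\big)+a\|G\|.\tag{9}$$

Indeed, the fields $\langle v,X\sigma\rangle+aZ$ and $\langle v,Y\rangle+a\langle G,\sigma\rangle$ have equal variances. Their covariances differ by $(a^2-\langle v,v'\rangle)(1-\langle\sigma,\sigma'\rangle)\ge0$, so Slepian's inequality applies.

For $y\ge0$, let

$$Q(y)=\sup_{\sigma\in S}\Big(\sum_i(|\langle\sigma,X_i\rangle|-y)_+^2\Big)^{1/2}.$$

This is a $1$-Lipschitz function of $X$. Taking $a=1$ and $J(v)=y\|v\|_1$ in (9) gives

$$\mathbb EQ(y)\le\sqrt d+\sqrt n\,e^{-y^2/4}.\tag{10}$$

For real $y$, let

$$N(\sigma,y)=\#\{i:\langle\sigma,X_i\rangle>y\},\qquad D(y)=\frac1{\sqrt{nd}}\sup_\sigma|N(\sigma,y)-n\bar\Phi(y)|.$$

**Lemma 3** *The function $\mathbb ED(y)$ is bounded on compact sets, uniformly in $n$. For every $k>0$, the quantities*

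$$\int_{|y|>K}\big(e^{k|y|}\wedge\varepsilon^{-1}\big)\,\mathbb ED(y)\,dy\qquad\text{and}\qquad\mathbb E\sup_\sigma\frac1n\sum_i\big(e^{k|\langle\sigma,X_i\rangle|}\wedge\varepsilon^{-2}\big)1_{|\langle\sigma,X_i\rangle|>K}$$

*tend to $0$ when first $n$ and then $K$ tend to infinity.*

*Proof.* Consider a class of sets of VC dimension $V$, all of probability at most $v\le1$. The expected supremum of the absolute centered counts is at most $C\big(\sqrt{nVv\log(e/v)}+V\log(e/v)\big)$ (Chernozhukov et al., 2014, Corollary 5.1). For half-spaces, passing to complements when $y<0$, this gives

$$\mathbb ED(y)\le Ce^{-y^2/5}+C\varepsilon(1+y^2).$$

Let $y_0=\sqrt{2L}$. By (10) and the Poincaré inequality, $\mathbb EQ(y_0)^2\le5d$. For $y\ge2y_0$, at most $4Q(y_0)^2/y^2$ indices satisfy $|\langle\sigma,X_i\rangle|\ge y$. Hence $\mathbb ED(y)\le40\varepsilon/y^2$ for $|y|\ge2y_0$. The first quantity is therefore at most

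$$C\int_K^\infty e^{ky-y^2/5}dy+C\varepsilon y_0^3e^{2ky_0}+C/y_0.$$

The last two terms tend to $0$, since $\varepsilon=e^{-y_0^2/4}$.

For large $n$, the second quantity is at most

$$C\int_{K-1}^{L/k}e^{ky}\big(\bar\Phi(y)+\varepsilon\,\mathbb ED(y)\big)dy.$$

On this range $\varepsilon e^{ky}\le e^{ky}\wedge\varepsilon^{-1}$, so the first estimate applies. ∎

We now rescale the parameters by $t=r\sigma$ and $\pi=b\varepsilon/r$. Put $b_0=3\sqrt{\kappa(u)}$ and

$$\Theta_n=\{\theta=(b,r,\sigma)\in[0,b_0]\times[0,T]\times S:\ b\varepsilon\le r\}.$$

Define

$$\bar\psi_\theta(y)=b\,\frac{e^{ry-r^2/2}-1}r,\qquad\psi_\theta=\frac1\varepsilon\log(1+\varepsilon\bar\psi_\theta),$$

with $\bar\psi_\theta(y)=by$ when $r=0$. Then

$$\frac{\ell_n(\theta)}d=\frac1{\sqrt{nd}}\sum_i\psi_\theta(\langle\sigma,X_i\rangle).$$

On $\Theta_n$ we have $1+\varepsilon\bar\psi_\theta(y)\ge1\wedge e^{ry-r^2/2}$. Differentiation and a Taylor expansion give, uniformly on $\Theta_n$,

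$$0\le\psi'_\theta(y)\le C\big(e^{T|y|}\wedge\varepsilon^{-1}\big),\qquad\varepsilon^{-1}\mathbb E\psi_\theta(Z)=-\tfrac12b^2\xi_{r^2}(1)+O(\varepsilon).\tag{11}$$

Moreover $\psi'_\theta-\bar\psi'_\theta\to0$, uniformly for $\theta\in\Theta_n$ and bounded $y$.

Fix $s$, and let $\ell_n^s$ be the log-likelihood computed from $X^s$. Let $\mathcal W$ be the isonormal process on the $L^2$ space of $(X_1,X_1^s)$, and set

$$\mathcal L(\theta)=\frac{\mathcal W\big(\bar\psi_\theta(\langle\sigma,X_1\rangle)\big)}{\sqrt d}-\frac{b^2}2\xi_{r^2}(1)=bH_{r^2}(\sigma)-\frac{b^2}2\xi_{r^2}(1).$$

Define $\mathcal L^s$ in the same way from $X_1^s$. At $r=T$, the two copies of $H_u$ have the cross-covariance of Lemma 2.

**Lemma 4** *For every real $a$ and all nonempty closed sets $\mathcal A_n\subset\Theta_n^2$,*

$$\sup_{\mathcal A_n}\Big[\frac{\ell_n(\theta)+\ell^s_n(\theta')}d+a\frac{\langle g,\sigma\rangle}{\sqrt d}\Big]-\mathbb E\sup_{\mathcal A_n}\big[\mathcal L(\theta)+\mathcal L^s(\theta')+aH_0(\sigma)\big]\to0\quad\text{in probability.}$$

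Statements about a single sample are obtained by imposing $b'=0$.

*Proof.* **Truncation.** Let $[y]_K$ be the projection of $y$ on $[-K,K]$, and $\psi_\theta^K(y)=\bar\psi_\theta([y]_K)-\mathbb E\bar\psi_\theta([Z]_K)$. For $\psi=\psi_\theta-\psi_\theta^K$, Fubini's theorem gives

$$\sum_i\big(\psi(\langle\sigma,X_i\rangle)-\mathbb E\psi(Z)\big)=\int\psi'(y)\big(N(\sigma,y)-n\bar\Phi(y)\big)dy.$$

By (11) and Lemma 3, we may therefore replace $\ell_n(\theta)/d$ by

$$\frac1{\sqrt{nd}}\sum_i\psi^K_\theta(\langle\sigma,X_i\rangle)-\frac{b^2}2\xi_{r^2}(1).$$

The expected uniform error vanishes when first $n$ and then $K$ tend to infinity. The same holds for $\ell_n^s$.

The map $\theta\mapsto(\bar\psi_\theta-\psi_\theta^K)(\langle\sigma,X_1\rangle)$ vanishes at $b=0$. It is Lipschitz into $L^2$, with a constant that is independent of $d$ and tends to $0$ as $K\to\infty$. By Dudley's bound, $\bar\psi$ may also be replaced by $\psi^K$ in $\mathcal L$ and $\mathcal L^s$.

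**Replacement.** Fix $K$. The variables

$$f(\theta,\theta')=\psi_\theta^K(\langle\sigma,X_1\rangle)+\psi_{\theta'}^K(\langle\sigma',X_1^s\rangle)+a\langle\sigma,X_1\rangle$$

are centered and uniformly subgaussian. In subgaussian norm they are $C_K$-Lipschitz in $(\theta,\theta')$. In both the empirical and the Gaussian expected supremum, replacing $\mathcal A_n$ by an $\eta$-net costs at most $C_K\eta\sqrt{\log(1/\eta)}$. The net can be chosen with at most $(C/\eta)^{2d+4}$ points. Replacing the maximum over it by $(\beta d)^{-1}\log\sum\exp(\beta d\,\cdot\,)$ costs at most $C\beta^{-1}\log(C/\eta)$.

We now apply Lindeberg's method, as in Chatterjee (2005). Replacing one summand $f$ by its Gaussian counterpart $\tilde f$ changes the expectation by

$$(\beta d)^{-1}\,\mathbb E\big[\log\langle e^{\beta\varepsilon f}\rangle-\log\langle e^{\beta\varepsilon\tilde f}\rangle\big].$$

Here $\langle\cdot\rangle$ is an average over the net, with random weights independent of $f$ and $\tilde f$. In the Taylor expansion in $\beta\varepsilon$, the terms of order one and two have equal expectations. The third derivative of $v\mapsto\log\langle e^{vf}\rangle$ on $[0,1]$ is bounded by $8\langle|f|^3e^{|f|}\rangle\langle e^{|f|}\rangle$. This has expectation at most $C_K$, and likewise for $\tilde f$. The $n$ replacements thus cost at most

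$$C_K\,n(\beta\varepsilon)^3/(\beta d)=C_K\beta^2\varepsilon .$$

Let $n\to\infty$, then $\beta\to\infty$, then $\eta\to0$. This shows that the two truncated expected suprema differ by $o(1)$. Finally, the truncated empirical supremum is a $C_K/\sqrt d$-Lipschitz function of $(X,\tilde X)$, so it concentrates at its mean. ∎

### 5.3 Proof of Proposition 1

Let $\tilde\lambda=\max_{\Theta_n}\ell_n$, attained at a measurable $\hat\theta=(\hat b,\hat r,\hat\sigma)$.

**Value and radial parameters.** By Lemma 1 and equicontinuity, for every nonempty closed $I\subset[0,b_0]\times[0,T]$,

$$\mathbb E\sup_{I\times S}\mathcal L\to\max_I\Upsilon,\qquad\Upsilon(b,r)=b\sqrt{\kappa(r^2)\xi_{r^2}(1)}-\tfrac12b^2\xi_{r^2}(1),$$

and $\Upsilon$ is continuous. Since $\kappa(\cdot)$ is strictly increasing, $\Upsilon$ has the unique maximizer $(b_*,T)$, where $b_*=\sqrt{\kappa/\xi(1)}$. Its maximum is $\kappa/2$. Lemma 4 now gives $2\tilde\lambda/d\to\kappa$ and $(\hat b,\hat r)\to(b_*,T)$.

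Since $\xi_{r^2}(1)\ge1$, we have $\Upsilon(b_0,r)\le-3\kappa/2$ for all $r$. With probability tending to one, $\ell_n$ is therefore negative wherever $b=b_0$. It is concave in $\pi$ and vanishes at $\pi=0$, so it is then also negative for $b>b_0$. On this event $\lambda_n^T=\tilde\lambda$, with the same maximizers.

**Angle with the sample mean.** Let $I_\eta$ be the closed $\eta$-neighbourhood of $(b_*,T)$. Apply Lemma 4 on $I_\eta\times S$, let $\eta\to0$, and use assertion 3 of Lemma 1. For small $|a|$ we obtain

$$\frac{\tilde\lambda}d+a\frac{\langle g,\hat\sigma\rangle}{\sqrt d}\le\frac\kappa2+ma+\frac{ma^2}{2b_*}+o_{\mathbb P}(1).$$

Both signs of $a$ are allowed, so $\langle g,\hat\sigma\rangle/\sqrt d\to m$.

**Perturbed sample, small $s$.** Let $R_s=\langle\hat\sigma(X),\hat\sigma(X^s)\rangle$. For small $s$, the map $q\mapsto m^2se^{usq}$ is $\frac12$-Lipschitz on $[-1,1]$, with fixed point $q(s)$. Take for $\mathcal A_n$ the set of pairs with radial parameters in $I_\eta$ and $|\langle\sigma,\sigma'\rangle-q(s)|\ge\eta'$.

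A pair whose inner product is within $\eta$ of $q$ can be moved by $O(\sqrt\eta)$ to have inner product exactly $q$. So, by equicontinuity and Lemma 2, the expected Gaussian supremum over $\mathcal A_n$ is asymptotically at most $\kappa-c\eta'^2$ when $\eta$ is small enough. But $(\tilde\lambda(X)+\tilde\lambda(X^s))/d\to\kappa$. Lemma 4 thus gives $R_s\to q(s)$.

**Perturbed sample, all $s<1$.** Expand the coordinates of $\hat\sigma$ and of $\hat\sigma\otimes\hat\sigma$ in Hermite polynomials of $X$, as is usual in the study of chaos (Chatterjee, 2014). By Mehler's formula, $\mathbb ER_s$ and $\mathbb ER_s^2$ are power series in $s$ with nonnegative coefficients of sum one. They therefore form normal families in the complex unit disc.

Any subsequential limits coincide with $q(s)$ and $q(s)^2$ for small $s\ge0$. Since $x\le1$, the function $q(s)$ is real analytic on $(-1,1)$. The limits therefore coincide with $q(s)$ and $q(s)^2$ on all of $[0,1)$. Hence $R_s\to q(s)$ in $L^2$. ∎

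### 5.4 Proof of Theorem 1

The function $\tilde\lambda$ is Lipschitz in $X$, and almost everywhere

$$\nabla_{X_i}\tilde\lambda=\varepsilon\,\psi'_{\hat\theta}(\langle\hat\sigma,X_i\rangle)\,\hat\sigma.$$

For each $s\in[0,1]$, we claim that

$$\mathbb E\sup_{\Theta_n^2}\Big|\frac1n\sum_i\psi'_\theta(\langle\sigma,X_i\rangle)\psi'_{\theta'}(\langle\sigma',X^s_i\rangle)-bb'e^{srr'\langle\sigma,\sigma'\rangle}\Big|\to0,\qquad\mathbb E\sup_{\Theta_n}\Big|\frac1n\sum_i\psi'_\theta(\langle\sigma,X_i\rangle)-b\Big|\to0.\tag{12}$$

Indeed, (11), the second estimate of Lemma 3 with $k=2T$, and the Cauchy–Schwarz inequality allow us to replace $\psi'_\theta(y)$ by $\bar\psi'_\theta([y]_K)$. For these bounded Lipschitz functions, Dudley's bound shows that the averages are uniformly within $C_K\varepsilon$ of their means, in expectation. As $K\to\infty$ the means converge uniformly to the stated values.

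We use the Gaussian covariance identity

$$\operatorname{Cov}\big(U(X),V(X)\big)=\int_0^1\mathbb E\langle\nabla U(X^s),\nabla V(X)\rangle\,ds.\tag{13}$$

By (12) and Section 5.3, for each $s<1$,

$$d^{-1}\langle\nabla\tilde\lambda(X^s),\nabla\tilde\lambda(X)\rangle\to b_*^2\,q(s)e^{x_s}\quad\text{in }L^1.$$

The $L^1$ norms are bounded uniformly in $s$, by the Cauchy–Schwarz inequality and (12) at $s=1$. From (5) we have $q(s)=x_s/(us)$ and $2\,ds/s=(1-x_s)\,dx_s/x_s$. Hence

$$b_*^2\int_0^1q(s)e^{x_s}ds=\frac{b_*^2}{2u}\int_0^x(1-v)e^vdv=\frac{\tau^2}2.$$

Set $U_n=2(\tilde\lambda-\mathbb E\tilde\lambda)/(\tau\sqrt{2d})$. We have shown that

$$\int_0^1\langle\nabla U_n(X^s),\nabla U_n(X)\rangle\,ds\to1\quad\text{in }L^1.$$

The gradient $\nabla_{X_i}W_n=2g/\sqrt{2nd}$ is linear in $X$. For $U=W_n$, the right side of (13) is therefore $\frac12\mathbb E\langle\nabla W_n,\nabla V\rangle$. Moreover

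$$\tfrac12\|\nabla W_n\|^2=\frac{\|g\|^2}d\to1,\qquad\tfrac12\langle\nabla W_n,\nabla U_n\rangle=\frac{\langle g,\hat\sigma\rangle}{\tau\sqrt d}\cdot\frac1n\sum_i\psi'_{\hat\theta}(\langle\hat\sigma,X_i\rangle)\to\frac{mb_*}\tau=\rho.$$

Both convergences hold in $L^1$. For the second, note that the two factors are bounded in $L^4$ and $L^2$ respectively.

Let $\chi_n(a,a')=\mathbb Ee^{i(aU_n+a'W_n)}$. Identity (13) gives, locally uniformly,

$$\partial_a\chi_n(a,0)=-a\chi_n(a,0)+o(1),\qquad\partial_{a'}\chi_n(a,a')=-(\rho a+a')\chi_n(a,a')+o(1).$$

Integrating, $\chi_n(a,a')\to\exp(-a^2/2-\rho aa'-a'^2/2)$. Since $\lambda_n^T=\tilde\lambda$ with probability tending to one, $\mu_n=2\mathbb E\tilde\lambda+o(\sqrt d)$. Proposition 1 gives $\mu_n/d\to\kappa$. ∎

### 5.5 Proof of Theorem 2

Suppose that $\delta<\infty$. We average the likelihood ratio over directions, as in Ingster and Suslina (2003). With $d\sigma$ the uniform probability on $S$, let

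$$\Pi_1=\int e^{\ell_n(\pi_n,\|t_n\|\sigma)}d\sigma,\qquad\Pi_2=\int e^{\ell_n(1,\pi_n\|t_n\|\sigma)}d\sigma,\qquad\Pi_3=e^{\delta W_n-\delta^2/2}.$$

Let $R$ be the inner product of two independent uniform points of $S$. Since $\mathbb Eh_th_{t'}=e^{\langle t,t'\rangle}-1$, Assumption (A) gives, for $j,k\in\{1,2\}$,

$$\mathbb E\,\Pi_j\Pi_k=\mathbb E\Big(1+\frac{\nu_n}nR\,\big(1+O(|R|)\big)\Big)^n.$$

The variable $\sqrt dR$ is uniformly subgaussian and asymptotically $N(0,1)$, and the integrand is at most $e^{C\sqrt d|R|}$. So these expectations tend to $e^{\delta^2}$.

Under the density $\Pi_2$, the variable $\|g\|^2$ is $\chi^2_d$ with noncentrality $\nu_n$. The moment generating functions of the central and noncentral $\chi^2$ distributions show that $\mathbb E\,\Pi_2\Pi_3$ and $\mathbb E\,\Pi_3^2$ also tend to $e^{\delta^2}$. Hence $\Pi_1-\Pi_2$ and $\Pi_2-\Pi_3$ tend to $0$ in $L^2$.

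For any test $\phi$, the power averaged over directions is thus $\mathbb E\,\Pi_3\phi+o(1)$. The Neyman–Pearson lemma gives the optimality statement. For rotation invariant tests the averaged power is the power. Theorem 1 and the uniform integrability of $\Pi_3$ then give the two limiting powers.

Now let $\delta=\infty$. Under the alternative, the sample can be written $X_i+B_it_n$, with $X$ standard Gaussian and $B_i$ independent Bernoulli variables of parameter $\pi_n$. Both acceptance regions are convex and symmetric in the data. By Anderson's inequality, applied given $(B_i)$, shrinking $t_n$ cannot increase the power. Shrinking it so as to reach any finite $\delta$ shows that both powers tend to one. ∎

### 5.6 Proof of Theorem 3

From now on $\lambda=\lambda_n^\infty$ and $d\ge\log n$. For $y\in\mathbb R^n$, let $F(y)$ be the unbounded LRT statistic of the one-dimensional sample $y$. It is finite, nonnegative and convex, and $F(0)=0$. We have $\lambda=\sup_\sigma F(X\sigma)$. Let $J$ be the convex conjugate of $F$, and

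$$\Lambda(a)=\sup_{\sigma\in S,\ \|v\|\le a}\big(\langle v,X\sigma\rangle-J(v)\big)\le\lambda .$$

Almost surely $g\neq0$, so $\lambda>0$. The supremum defining $\lambda$ is attained at some $(\pi,r\sigma)$ with $0<r\le\max_i\|X_i\|$, since projecting $t$ on the convex hull of the data does not decrease the likelihood. For this maximizer, write

$$y=X\sigma,\qquad p_i=\frac{\pi e^{ry_i-r^2/2}}{1-\pi+\pi e^{ry_i-r^2/2}},\qquad v=rp,\qquad\bar r=r\wedge4\sqrt L .$$

The likelihood equations are

$$\sum_ip_i=n\pi,\qquad\sum_ip_iy_i=n\pi r.\tag{14}$$

The vector $v$ is a subgradient of $F$ at $y$, so

$$\lambda=\langle v,X\sigma\rangle-J(v)=\Lambda(\|v\|).\tag{15}$$

**Lemma 5** *Suppose that a data matrix satisfies $Q(y)\le C_0(\sqrt d+\sqrt n\,e^{-y^2/8})$ for all $y\ge0$. Let $\bar\lambda=\max(\lambda,d,\|g\|^2)$. Then, with $C$ depending only on $C_0$,*

$$\|v\|^2\le(2\bar r^2+C)\bar\lambda,\qquad\sum_iv_i=n\pi r\le C\sqrt{n\bar\lambda}\;e^{-\bar r^2/32}.$$

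*Proof.* If $\pi<1$, then $\lambda=\sum_i[\log(1-\pi)-\log(1-p_i)]$. The function $p\mapsto-\log(1-p)$ has second derivative at least one, and the $p_i$ have mean $\pi$. Hence

$$\sum_i(p_i-\pi)^2\le2\lambda.$$

This is trivial if $\pi=1$. By (14),

$$n\pi r=\pi\sum_iy_i+\sum_i(p_i-\pi)y_i\le\sqrt n\|g\|+\sqrt{2\lambda}\,Q(0)\le C\sqrt{n\bar\lambda}.$$

It follows that $\|v\|^2\le2r^2\lambda+n\pi^2r^2\le(2r^2+C)\bar\lambda$. This proves the first bound for $r\le4\sqrt L$ and the second for $r\le1$.

For $r\ge1$ we have $\|p\|^2\le C\bar\lambda$, and (14) gives

$$\frac{n\pi r}2=\sum_ip_i\Big(y_i-\frac r2\Big)\le\|p\|\,Q(r/2)\le2C_0\|p\|\sqrt n\,e^{-\bar r^2/32}.$$

This proves the second bound. Since $\|p\|^2\le n\pi$, it also gives $\|v\|\le2Q(r/2)$, which is at most $4C_0\sqrt d$ when $r\ge4\sqrt L$. ∎

**Lemma 6** *For every $K$ there is $C$ such that, with probability at least $1-e^{-Kd}$, all of the following hold:*

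- *$\|g\|+\max_i\|X_i\|\le C\sqrt d$;*
- *$Q(y)\le C(\sqrt d+\sqrt n\,e^{-y^2/5})$ for all $y\ge0$;*
- *$\Lambda(a)\le\frac d2\log(1+a^2/d)+Cd$ for all $a\le n^2$.*

*Proof.* The first two statements follow from Gaussian concentration and $n\le e^d$. For the second, apply (10) at the integers up to $\lceil\sqrt{2L}\,\rceil$ and use the monotonicity of $Q$.

For the third, let $\beta=1-1/n$. Let $(\pi,r)$ maximize the likelihood of a one-dimensional sample $y$, with $|r|\le\|y\|$. By Jensen's inequality and (14),

$$\ell_n(\pi,r')\ge F(y)-n\pi(r'-r)^2/2 .$$

Replacing $\pi$ by any $\pi'\in[\beta\pi,\beta\pi+1/n]$ multiplies the likelihood by at least $\beta^n\ge1/4$. Integrating over these $\pi'$ and over $|r'-r|\le n^{-1/2}$, we get

$$e^{F(y)}\le Cn^{3/2}(1+\|y\|^2)\,M(y),\qquad M(y)=\int_0^1\!\int_{\mathbb R}e^{\ell_n(\pi',r')}\frac{dr'\,d\pi'}{1+r'^2}.$$

Since $\mathbb EM(Y)\le4$, Hölder's inequality with exponents $1/\beta$ and $n$ gives $\mathbb Ee^{\beta F(Y)}\le Cn^{5/2}$.

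Next, the bound $a\|G\|\le k\|G\|^2/2+a^2/(2k)$ with $k=a^2/(a^2+d)$ gives

$$e^{-a^2/2}\,\mathbb Ee^{a\|G\|}\le e^{d/2}(1+a^2/d)^{d/2}.$$

We take exponential moments in (9), a device also used by Stojnic (2013), and obtain

$$\mathbb Ee^{\beta\Lambda(a)}\le Cn^{5/2}e^{d/2}(1+a^2/d)^{d/2}.$$

Apply Markov's inequality at $O(\log n)$ dyadic values of $a$, and use the monotonicity of $\Lambda$ and $d\ge\log n$. ∎

**Upper bound.** On the event of Lemma 6, $\|v\|\le r\sqrt n\le n^2$ for large $n$. By (15) and Lemma 5,

$$\frac{2\lambda}d\le\log\big(1+CL(1+\lambda/d)\big)+C.$$

Hence for every $K$ there is $C$ such that, for large $n$,

$$\mathbb P\big(2\lambda>d(\log L+\log\log L+C)\big)\le e^{-Kd}.\tag{16}$$

**Lower bound.** We first reach the required level with probability $e^{-O(d)}$, by the second moment method. Let now $u=L/4$ and $l=\log u+\log\log u$, and define $\pi$ by $n\pi^2(e^u-1)=dl$. For $\|t\|^2=u$,

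$$n\pi^3\,\mathbb E|h_t|^3\le Cn\pi^3e^{3u}\le Cd\,l^{3/2}e^{-L/8}=o(d).\tag{17}$$

Let $E_\sigma$ be the event $|\ell_n(\pi,\sqrt u\sigma)-dl/2|\le d$. Under $\mathbb P_{\pi,\sqrt u\sigma}$, this log-likelihood has mean $dl/2+o(d)$, by (17). Its variance is at most $dl=o(d^2)$, because $(1+a)\log^2(1+a)\le a^2$. So $E_\sigma$ has probability tending to one under that measure. A change of measure gives

$$\mathbb P_0(E_\sigma)\ge\tfrac12e^{-dl/2-d}.$$

Let $q=\langle\sigma,\sigma'\rangle$, $a=u(1-q)$ and $\beta=1/(1+e^{-a})$. The correlation of $h=h_{\sqrt u\sigma}$ and $h'=h_{\sqrt u\sigma'}$ is at most $e^{-a}$. Expand $(1+\pi h)^\beta(1+\pi h')^\beta$ to second order. The remainder is at most $C\pi^3(|h|^3+|h'|^3)$. By Markov's inequality and (17),

$$\mathbb P_0(E_\sigma\cap E_{\sigma'})\le\exp\Big(-\beta dl+dl\big[\beta(\beta-1)+\beta^2e^{-a}\big]+3d\Big)=\exp\Big(-dl+\frac d2\Xi(q)+3d\Big),$$

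where $\Xi(q)=2l/(1+e^a)\le l$.

For large $n$ we also have $\Xi(q)\le C+\log(u/a)=C-\log(1-q)$. There are three cases.

- If $a\le1$, then $\Xi+\log a\le l-la/3+\log a\le l+\log(3/l)\le\log(3u)$.
- If $1\le a\le l$, then $\Xi\le0.54\,l\le\log(u/l)$.
- If $a\ge l$, then $\Xi\le1$ and $u/a\ge1/2$.

The density of $q$ is at most $\sqrt d\,(1-q^2)^{(d-3)/2}$. Writing $\frac d2\Xi\le\frac{d-3}2\Xi+\frac32l$, we see that the mean of $e^{d\Xi/2}$ is at most $e^{Cd}$. Apply the Cauchy–Schwarz inequality to the measure of the set of $\sigma$ for which $E_\sigma$ holds. It gives, for an absolute constant $K_1$,

$$\mathbb P(\lambda>k_1)\ge e^{-K_1d},\qquad k_1=dl/2-2d.$$

To conclude we use convexity, in the spirit of Paouris and Valettas (2018). Since $\lambda$ is a convex function of a Gaussian vector, the inequality of Ehrhard (1983) says that $\Gamma(k)=\Phi^{-1}(\mathbb P(\lambda\le k))$ is concave.

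Put $A=\sqrt{2K_1d}$. We have just shown that $\Gamma(k_1)\le A$. By (16) with $K=5K_1$, we have $\Gamma(k_2)\ge2A$ for some $k_2=k_1+Cd$. Concavity gives

$$\Gamma(k_1-2Cd)\le3\Gamma(k_1)-2\Gamma(k_2)\le-A\to-\infty.$$

Since $l=\log L+\log\log L+O(1)$, the theorem follows. ∎

### 5.7 Proof of Theorem 4

We may assume $\gamma\le1/2$, so that $\log L\sim\log\log n$. Let $X_i^*=X_i+B_it_n$ as in Section 5.5, and mark with a star the quantities computed from $X^*$. The function $\Lambda$ always refers to $X$.

If $\nu_n/(d\log\log n)\to\infty$, then $n\pi_n\to\infty$ by (A). Taking $\pi=1$ gives $2\lambda^*\ge\|g^*\|^2=(1+o_{\mathbb P}(1))\nu_n$, and Theorem 3 shows that the power tends to one.

Assume now that $\nu_n=o(d\log L)$. We show that $\lambda^*-\lambda$ is very small, and then that $\lambda$ puts little mass on short intervals. The inequalities in the first two steps hold with probability tending to one.

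**Lower bound on $\lambda^*$.** By Theorem 3, $\bar\lambda=\lambda\le d\log L$. By Theorem 3, (15) and Lemmas 5 and 6,

$$\log L+\log\log L\le\log\big(1+(2\bar r^2+C)\log L\big)+C.$$

Hence $\bar r^2\ge cL$, with $c$ absolute. Also

$$\lambda^*\ge\langle v,X^*\sigma\rangle-J(v)\ge\lambda-\|t_n\|\sum_iv_iB_i .$$

By Lemma 5, the last term has conditional mean given $X$ at most $C\sqrt{\nu_n\lambda}\,e^{-cL/32}$. Therefore

$$\lambda^*\ge\lambda-O_{\mathbb P}\big(d\,e^{-cL/40}\big).\tag{18}$$

In particular $\lambda^*$ satisfies the lower bound of Theorem 3, with an absolute constant.

**Upper bound on $\lambda^*$.** Let $T'=\sup_n\|t_n\|$. We have $Q^*(0)\le Q(0)+T'\sqrt n$, and $Q^*(y)\le Q(y-T')$ for $y\ge T'$. Moreover $\|g^*\|^2=O_{\mathbb P}(d+\nu_n)$. So Lemma 5 applies to $X^*$, with $\bar\lambda^*=\lambda^*$ and a constant $C'$ depending on $T'$. By the first equality in (15) for $X^*$,

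$$\lambda^*\le\Lambda(\|v^*\|)+\Delta,\qquad\Delta=\|t_n\|\sum_iv_i^*B_i.\tag{19}$$

Bayes' formula gives $\mathbb P(B_i=1\mid X^*)\le\pi_ne_i$, where $e_i=\exp|\langle t_n,X_i^*\rangle|$ and $\sum_ie_i^4=O_{\mathbb P}(n)$. By Hölder's inequality,

$$\mathbb E(\Delta\mid X^*)\le\sqrt{\frac{\nu_n}n}\Big(\sum_ie_i^4\Big)^{1/4}\Big(\sum_iv_i^*\Big)^{1/2}\|v^*\|^{1/2}.$$

Write $\varrho=(\bar r^*)^2\le16L$. Lemma 5 and $\nu_n=o_{\mathbb P}(\lambda^*)$ give

$$\Delta=O_{\mathbb P}(1)\sqrt{\nu_n\lambda^*}\,e^{-\varrho/70}=o_{\mathbb P}(1)\,\lambda^*e^{-\varrho/70}.$$

Inserting this in (19) and using Lemma 6, we obtain

$$\frac{2\lambda^*}d\Big(1-o_{\mathbb P}(1)\,e^{-\varrho/70}\Big)\le\log\Big(1+(2\varrho+C')\frac{\lambda^*}d\Big)+C,\tag{20}$$

where $C$ is absolute. We use (20) three times.

1. Since $\varrho\le16L$, it gives $\lambda^*\le d\log L$.
2. With the lower bound on $\lambda^*$, it then gives $\varrho\ge\sqrt L$. Hence $\lambda^*e^{-\varrho/70}=o(d)$ and $2\varrho+C'\le3\varrho$.
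3. With these two facts, it gives $\varrho\ge cL$, after decreasing the absolute constant $c$ if necessary.

Since $\Lambda\le\lambda$, (18) and (19) now yield

$$|\lambda^*-\lambda|=O_{\mathbb P}\big(d\,e^{-cL/80}\big).\tag{21}$$

**Mass of short intervals.** By Alexandrov's theorem, the convex function $\lambda(X)$ is twice differentiable almost everywhere. At such a point it is touched from below by the log-likelihood with the parameters frozen at the maximizer. Together with (14), this gives

$$\|\nabla\lambda\|=\|v\|,\qquad\langle X,\nabla\lambda\rangle=r^2\sum_ip_i,\qquad\operatorname{tr}\nabla^2\lambda\ge r^2\sum_ip_i(1-p_i).$$

The singular part of the distributional Laplacian of a convex function is nonnegative. For smooth $f\ge0$ with $f$ and $f'$ bounded, Gaussian integration by parts therefore gives

$$\mathbb E\big[f'(\lambda)\|v\|^2\big]\le\mathbb E\big[f(\lambda)\big(\langle X,\nabla\lambda\rangle-\operatorname{tr}\nabla^2\lambda\big)\big]\le\mathbb E\big[f(\lambda)\|v\|^2\big].$$

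For an interval $I$ of length $|I|>0$, choose $f$ with $f'\ge1_I$ and $0\le f\le2|I|$. Then

$$\mathbb P(\lambda\in I)\le\mathbb P(\|v\|<1)+2|I|\,\mathbb E\|v\|^2.$$

The first term tends to $0$ by (15), Lemma 6 and Theorem 3. On the event of Lemma 6 with $K=4$, Lemma 5 and the upper bound of Section 5.6 give $\|v\|^2\le CdL^2$. The complementary event has probability at most $n^{-4}$, and always $\|v\|^2\le n\max_i\|X_i\|^2$. So $\mathbb E\|v\|^2\le CdL^2$.

Choose $\gamma$ such that $2\gamma<(1-\gamma)c/90$. Then $\mathbb P(\lambda\in I)\to0$, uniformly over intervals of length $2d\,e^{-cL/90}$. Together with (21), this proves the theorem. ∎
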